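# Attaining the Cramér–Rao Bound for One Bit Matrix Completion in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of an $m\times n$ matrix of rank at most $r$, with entries bounded by $\alpha$, from $N$ noisy one bit observations. We give a polynomial time estimator whose mean squared error, at every matrix in this class, is at most $1+O(s^{-1/8})$ times the Cramér–Rao bound at that matrix. Here $s\ge1$ measures the singular values against the noise level. The guarantee holds for every rank and sample size, and involves no incoherence parameter, condition number or logarithmic factor. A local minimax lower bound shows that the leading constant is optimal. As a consequence, over matrices whose signal is above the noise level, and under a mild growth condition on $N$, the minimax risk is $(1+o(1))\,v_\alpha r(m+n-r)/N$, where $1/v_\alpha$ is the smallest Fisher information of one bit.

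## 1 Introduction

In many applications, such as voting records and binary ratings, a low-rank matrix is seen only through the noisy signs of some of its entries. Davenport et al. [8] introduced this problem as one bit matrix completion and analyzed maximum likelihood under a nuclear norm constraint. Cai and Zhou [4] used the max norm, and Bhaskar and Javanmard [2] used an exact rank constraint. For $m\le n$, Ni and Gu [20] proved that the rank constrained maximum likelihood estimator has mean squared error $O(rn\log n/N)$. Klopp et al. [15] obtained this rate with a convex penalty, and gradient methods on the factors are analyzed in [5, 24]. For real-valued observations, the logarithm has been removed in [14, 17].

These results give the order of the error but not its size. In the logistic model, for example, the proof in [20] yields a constant of order $e^{2\alpha}$, while the inverse Fisher information is at most of order $e^\alpha$. Exact constants are known under stronger assumptions. With additive Gaussian noise, Chen et al. [7] attain the optimal Frobenius constant from at least $\kappa^8\mu^3r^2n\log^3n$ observations, where $\mu$ is the incoherence and $\kappa$ is the condition number. For binary data, efficient inference is available in the Rasch model [6]. Huang and Gu [11] treat incoherent latent factor models whose signal exceeds the noise by polylogarithmic factors. Closest to our last estimation step, Li et al. [16] estimate functionals efficiently by inverting the Fisher information on the tangent space, starting from an entrywise consistent estimate.

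In this paper, we attain the exact Frobenius constant in the model of [20]. Our main result is that, for every $X^*$ in their class,

$$\frac{\mathbb E\|\widehat X-X^*\|_F^2}{mn}\le\Big(1+C\,\mathrm{snr}(X^*)^{-1/8}\Big)\frac{\mathrm{CR}(X^*)}{N}.$$

Here $\mathrm{CR}(X^*)/N$ is the Cramér–Rao bound, and $\mathrm{snr}(X^*)\ge1$ is a signal-to-noise ratio that the estimator does not need to know. If $\sigma_r(X^*)\asymp\sqrt{mn/r}$, the factor in parentheses tends to one as soon as $N/(rn)\to\infty$. This includes sample sizes at which some rows are never observed, so that no entrywise consistent estimate exists. We also prove a matching local lower bound, and a worst-case bound of order $v_\alpha rn/N$ with a universal constant.

Section 2 describes the model and the algorithm. Section 3 states the results, Section 4 proves them, and Section 5 concludes.

**Notation** We write $\|M\|_F$, $\|M\|_2$, $\|M\|_*$ and $\|M\|_{S_q}$ for the Frobenius, spectral, nuclear and Schatten norms, and $\|M\|_\infty$, $\|M\|_{\ell_4}$ for entrywise norms. Entries are indexed by $e=(i,j)$. The matrix $M_\Omega$ equals $M$ on $\Omega$ and zero elsewhere. Scalar functions act entrywise, $\circ$ is the entrywise product, and $[M]_\tau$ clips the entries to $[-\tau,\tau]$.

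For a linear operator on matrices, $\|\cdot\|$ and $\|\cdot\|_{HS}$ are the operator and Hilbert–Schmidt norms, and $(\cdot)^+$ is the pseudoinverse. A matrix inside a product of operators acts by entrywise multiplication. If $U,V$ have $r$ orthonormal columns, the tangent projection

$$\mathcal P_{U,V}M=M-(I-UU^\top)M(I-VV^\top)$$

has rank $r(m+n-r)$, and its range consists of matrices of rank at most $2r$. The constants $c_0,c_1,c_2$ and the generic constant $C_0$ are universal. The generic constants $C,c>0$ depend only on the link and on $\alpha$.

## 2 The Proposed Estimator and Algorithm

### 2.1 Probabilistic Model

Let $1\le r\le m\le n$. The unknown matrix $X^*$ belongs to

$$\mathcal C(\alpha,r)=\{X\in\mathbb R^{m\times n}:\|X\|_\infty\le\alpha,\ \mathrm{rank}(X)\le r\}.$$

The bits $Y_e\in\{0,1\}$ are independent with $\mathbb P(Y_e=1)=p(X^*_e)$, for a known increasing link $p$. We observe them on a set $\Omega$ that contains each index with probability $\rho\in(0,1]$, independently of everything else. Put

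$$N=\rho mn,\qquad d=\rho n,\qquad\lambda=\sqrt{n/\rho}.$$

The number $\lambda$ is the noise level on the scale of singular values, and $r\lambda^2/(mn)=rn/N$. The Fisher information of one bit is $J=p'^2/(p(1-p))$. Define

$$v_\alpha=\max_{|x|\le\alpha}\frac1{J(x)},\qquad b_\alpha=\max_{|x|\le\alpha}\frac1{\min\{p(x),1-p(x)\}}.$$

In the logistic model, $v_\alpha=2+2\cosh\alpha$ and $b_\alpha=1+e^\alpha$.

### 2.2 A Pilot Estimator

We start from a loss whose score has variance one at every entry. Let

$$\phi_y'(z)=\frac{p(z)-y}{\sqrt{p(z)(1-p(z))}},\qquad F(Z)=\sum_{e\in\Omega}\phi_{Y_e}(Z_e)+5c_1\sqrt d\,\|Z\|_*,$$

with $c_1$ from Lemma 4.1. This is a proper loss in the sense of [3]. For the logistic link it is the exponential loss used in boosting. The pilot is any $\widetilde X$ satisfying

$$\|\widetilde X\|_\infty\le\alpha,\qquad F(\widetilde X)\le\min_{\|Z\|_\infty\le\alpha}F(Z)+\alpha n.\tag{2.1}$$

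We will show that its error is at most $\beta\sqrt r\lambda$, where $\beta=c_2\sqrt{v_\alpha}$.

### 2.3 The Efficient Estimator

For any matrix $X$, let $\mathrm{snr}(X)$ be the largest $s$ such that

$$\sum_{k=1}^r\big(s\lambda-\sigma_k(X)\big)_+^2\le r\lambda^2.$$

The definition and the triangle inequality give, for $\|X\|_\infty\le\alpha$,

$$1+\sigma_r(X)/\lambda\le\mathrm{snr}(X)\le1+\alpha\sqrt{N/(rn)}\le1+\alpha\sqrt d.\tag{2.2}$$

For the algorithm, continue $p$ outside $[-\alpha,\alpha]$ by its tangent lines. Set $\eta=1/(2\max p')$ and, from now on, $\kappa=\eta\min p'$. Let $\mathcal N_R$ be the Euclidean projection onto $\{\|M\|_*\le R\}$, which soft-thresholds the singular values. Let $s_0$ be a sufficiently large constant depending on $p$ and $\alpha$.

**Algorithm 1** Efficient One Bit Matrix Completion

1. Compute $\widetilde X$. Let $s$ be the largest integer power of two not exceeding $\mathrm{snr}(\widetilde X)/(1+\beta)$. If $s<s_0$, return $\widehat X=\widetilde X$.

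2. Set
$$\epsilon=s^{-1/4},\quad T=\lceil\kappa^{-1}\log s\rceil,\quad\Lambda=(T+1)/\epsilon,\quad\rho_0=\rho/\Lambda,\quad R=4(1+\beta)^2r\lambda\Lambda/s.$$
Define $\rho_1$ by $(1-\rho_0)^{T+1}(1-\rho_1)=1-\rho$. Write $\Omega$ as the union of independent Bernoulli sets $\Omega_0,\dots,\Omega_T$ of rate $\rho_0$ and $\Omega_{T+1}$ of rate $\rho_1$.

3. Let $Z_1$ be the pilot computed from $\Omega_0$, with $\rho_0$ in place of $\rho$. Let $\widehat U,\widehat V$ hold its singular vectors with $k\le r$ and $\sigma_k(Z_1)\ge s\lambda/2$. Put $\Pi=\mathcal P_{\widehat U,\widehat V}$ and $\Pi^\perp=I-\Pi$.

4. For $t=1,\dots,T$, set
$$G_t=\rho_0^{-1}\big(p([Z_t]_{\alpha+1})-Y\big)_{\Omega_t},$$
$$Z_{t+1}=\Pi\big([Z_t]_{\alpha+1}-\eta G_t\big)+\mathcal N_R\Pi^\perp\big([Z_t]_{\alpha+1}-\eta G_t^\flat\big).$$
Here $\flat$ zeroes the rows and columns with more than $2n\rho_0$ elements of $\Omega_t$.

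5. Put $Z=Z_{T+1}$, $\bar Z=[Z]_\alpha$ and $O=\Omega_0\cup\dots\cup\Omega_T$. Let $w_e=1$ on $O$ and $w_e=(J/p')(\bar Z_e)$ elsewhere. With $h=w\circ p'(\bar Z)$ and $\widehat{\mathcal K}=(\Pi h\Pi)^+$, set
$$G=\rho_1^{-1}\big(w\circ(Y-p(\bar Z))\big)_{\Omega_{T+1}},\qquad\check X_s=Z+\widehat{\mathcal K}\big(h\circ(\bar Z-Z)+G\big).$$

6. Project $\check X_s$ onto the Frobenius ball of radius $\beta\sqrt r\lambda$ about $\widetilde X$. Clip the entries to $[-\alpha,\alpha]$ and return the result $\widehat X$.

To carry out step 2, draw for each $e\in\Omega$ independent membership indicators with the stated rates, conditioned on not all being zero. The batches may overlap, and each entry has only one bit.

Step 4 uses the GLMtron gradient [12] and the trimming of [13]. Step 5 is a one-step correction in the sense of Le Cam [22]; see [7, 16] for low-rank versions. The difficulty is that a pilot with optimal Frobenius error can still leave a correction bias as large as the noise. Step 4 makes this bias negligible, at a linear rate.

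The algorithm runs in polynomial time. The function $F$ is convex and $C_0n\sqrt{b_\alpha}$-Lipschitz on a box of Euclidean radius at most $\alpha n$. Hence $O(b_\alpha n^2)$ averaged projected subgradient steps achieve (2.1). Step 4 takes $O(\log n)$ singular value decompositions, and step 5 solves one linear system with bounded condition number.

## 3 Main Theory

We need one assumption on the link and one definition.

**Assumption 3.1.** The link maps $[-\alpha,\alpha]$ into $(0,1)$, and $p'$ is positive and Lipschitz on this interval.

This covers the logistic and probit models and does not require log-concavity. For increasing links it follows from Assumption 3.2 of [20], whose curvature bounds imply that $p''$ is bounded and that $J$ is bounded below.

**Definition 3.2.** Let $X=U\Sigma V^\top\in\mathcal C(\alpha,r)$ be a singular value decomposition with $r$ columns, completed arbitrarily if $\mathrm{rank}(X)<r$. Put

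$$\mathcal K_X=\big(\mathcal P_{U,V}\,J(X)\,\mathcal P_{U,V}\big)^+,\qquad\mathrm{CR}(X)=\operatorname{tr}\mathcal K_X.$$

The operator $\mathcal K_X/\rho$ is the inverse Fisher information on the tangent space, so $\mathrm{CR}(X)/N$ is the Cramér–Rao bound per entry. Note that

$$c\,rn\le\mathrm{CR}(X)\le v_\alpha\,r(m+n-r).\tag{3.1}$$

Our first theorem bounds the worst-case error.

**Theorem 3.3 (Worst-case error).** Suppose Assumption 3.1 holds, $X^*\in\mathcal C(\alpha,r)$ and $N\ge c_0\,m\,b_\alpha\log b_\alpha$. With probability at least $1-C_0n^{-3}$,

$$\|\widetilde X-X^*\|_F\le\beta\sqrt r\lambda\qquad\text{and}\qquad\frac{\|\widehat X-X^*\|_F^2}{mn}\le4c_2^2\,v_\alpha\frac{rn}N.$$

**Remark 3.4.** Compared with Theorem 3.3 of [20], the logarithm is gone, and the logistic constant drops from $e^{2\alpha}$ to $e^\alpha$. This order is optimal when $\alpha\ge1$ and $N\ge v_\alpha rn$. To see this, split the rows into $r$ groups of size at most $2m/r$. Let $X^*$ be constant on each group within each column, with independent values in $[\alpha-1,\alpha]$ drawn from a squared cosine density. On this interval $J\le3/v_\alpha$. The van Trees inequality [10] then bounds the Bayes risk of every entry from below by $\big(6N/(v_\alpha rn)+4\pi^2\big)^{-1}$.

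The next theorem is our main result.

**Theorem 3.5 (Exact constant).** Under Assumption 3.1, for all $m,n,r,\rho$ and every $X^*\in\mathcal C(\alpha,r)$, the output of Algorithm 1 satisfies

$$\frac{\mathbb E\|\widehat X-X^*\|_F^2}{mn}\le\Big(1+C\,\mathrm{snr}(X^*)^{-1/8}\Big)\frac{\mathrm{CR}(X^*)}N.$$

By (2.2), the estimator is asymptotically efficient whenever $\sigma_r(X^*)/\lambda\to\infty$, however slowly and whatever the rank. The following lower bound applies to all estimators, biased or not.

**Theorem 3.6 (Local lower bound).** Suppose Assumption 3.1 holds. Let $0<a\le1/2$ and $L=\min\{r,1+\log n\}$. Let $X^\circ$ have rank $r$, with $\|X^\circ\|_\infty\le\alpha-a$ and $\sigma_r(X^\circ)=x\lambda$. Define

$$\mathcal U=\{X\in\mathcal C(\alpha,r):\|X-X^\circ\|_\infty\le a,\ \|X-X^\circ\|_2\le a\,\sigma_r(X^\circ)\}.$$

Then every estimator $X'$ satisfies

$$\sup_{X\in\mathcal U}\frac{\mathbb E_X\|X'-X\|_F^2}{mn}\ge\Big(1-Ca-\frac{CL}{a^2x^2}\Big)\frac{\mathrm{CR}(X^\circ)}N.$$

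Moreover, $\mathrm{CR}(X)\le(1+Ca)\mathrm{CR}(X^\circ)$ and $\mathrm{snr}(X)\ge x/2$ on $\mathcal U$. Hence Theorem 3.5 matches this bound when $a\to0$ and $a^2x^2/L\to\infty$.

Taking the least favorable center gives the global constant.

**Corollary 3.7.** Fix $p$ and $\alpha$ satisfying Assumption 3.1. If $s\to\infty$ and $N/\big(rn\max\{s^2,L\}\big)\to\infty$, then

$$\inf_{X'}\ \sup_{X\in\mathcal C(\alpha,r),\ \mathrm{snr}(X)\ge s}\frac{\mathbb E_X\|X'-X\|_F^2}{mn}=(1+o(1))\,v_\alpha\frac{r(m+n-r)}N,$$

and Algorithm 1 attains this risk.

## 4 Proof of the Main Theory

Write $\mathcal P$ for the tangent projection at $X^*$, and put $\mathcal K=\mathcal K_{X^*}$. We use the Chernoff bound in the following form: a sum of independent $[0,b]$-valued variables with mean at most $u$ exceeds $2u$ with probability at most $\exp(-u/(3b))$.

### 4.1 The Pilot Estimator

The first lemma controls a sparse random matrix outside its heavy rows and columns. Its proof adapts Proposition 4.2 of [1].

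**Lemma 4.1.** Let $\Xi\in\mathbb R^{m\times n}$ have independent centered entries with $\mathbb E\Xi_e^2\le\rho$ and $|\Xi_e|\le\sqrt d$. With probability at least $1-C_0n^{-20}$, every submatrix formed from rows and columns of $\Xi$ of squared norm at most $8d$ has spectral norm at most $c_1\sqrt d$.

*Proof.* Let $H$ be the symmetric dilation of $\Xi/(2\sqrt d)$, of order $k=m+n$. We may assume $k\ge2^{13}$. We have $|H_{ij}|\le1/2$ and $\mathbb EH_{ij}^2\le1/k$. Under these conditions, Theorem 2.5 of [1] states that the nonbacktracking matrix of $H$ has spectral radius at least $\tau\ge1$ with probability at most $C_0k^{3-(\log\tau)/C_0}$. Fix a universal $\tau\ge2$ that makes this at most $C_0n^{-20}$, and work on the complementary event.

By Lemma 4.1 of [1], a number $z>1/2$ is a nonbacktracking eigenvalue exactly when $M(z)-H(z)$ is singular, where $M(z)$ is diagonal and

$$H(z)_{ij}=\frac{zH_{ij}}{z^2-H_{ij}^2},\qquad M(z)_{ii}=1+\sum_j\frac{H_{ij}^2}{z^2-H_{ij}^2}.$$

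This matrix tends to $I$ as $z\to\infty$, so by continuity it is positive definite at $z=\tau$.

Put $q_i=\sum_jH_{ij}^2$. Then $\tau M(\tau)_{ii}\le\tau+2q_i/3$ and $|\tau H(\tau)_{ij}-H_{ij}|\le H_{ij}^2/3$. Diagonal dominance gives $H\preceq\tau I+\mathrm{diag}(q_i)$. Restricting to indices with $q_i\le2$ proves the claim with $c_1=2(\tau+2)$. $\square$

The next lemma bounds the score and gives restricted strong convexity, as in [19], without a logarithm.

**Lemma 4.2.** Let $b\ge2$ and $d\ge c_0b\log b$. Let $g$ be independent of $\Omega$ and have independent centered entries, with $\mathbb Eg_e^2\le1$ and $g_e^2\le b$. With probability at least $1-C_0n^{-3}$, both of the following are at most $C_0n$:

$$W(g)=\sup_{\|\Delta\|_\infty\le1}\big\{\langle g_\Omega,\Delta\rangle-c_1\sqrt d\,\|\Delta\|_*\big\},$$

$$W'=\sup_{\|\Delta\|_\infty\le1}\big\{\rho\|\Delta\|_F^2-\|\Delta_\Omega\|_F^2-4c_1\sqrt d\,\|\Delta\|_*\big\}.$$

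*Proof.* Choose $c_0$ so that $b\le d$ and $\exp(-d/(3b))\le d^{-8}$. Call a row or column of $\Xi=g_\Omega$ heavy if its squared norm exceeds $3d$. On the event of Lemma 4.1, $W(g)$ is at most the sum of $|\Xi_e|$ over heavy rows and columns.

If the row of $e$ is heavy, the squares of its other entries sum to more than $2d$. That event is independent of $\Xi_e$ and has probability at most $d^{-8}$. The same holds for columns. Since $\mathbb E|\Xi_e|\le\rho$,

$$\mathbb EW(g)\le2Nd^{-8}+C_0n^{-20}mn\sqrt b\le C_0nd^{-7}.$$

Let $\varepsilon$ be a matrix of independent random signs. Symmetrization gives

$$\mathbb EW'\le2\,\mathbb E\sup_{\|\Delta\|_\infty\le1}\Big\{\sum_{e\in\Omega}\varepsilon_e\Delta_e^2-2c_1\sqrt d\,\|\Delta\|_*\Big\}\le4\,\mathbb EW(\varepsilon)\le C_0nd^{-7}.$$

The second step replaces $\Delta_e^2$ by $2\Delta_e$. It uses the contraction principle, which allows an arbitrary additive term inside the supremum [18].

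Both $W(g)$ and $W'$ are nonnegative, so Markov's inequality finishes the proof if $d\ge\sqrt n$. Otherwise, note that they are 1-Lipschitz in each $\Xi_e$ and in each sampling indicator, respectively. Their Doob martingales have increments at most $2\sqrt d$ and total conditional variance at most $N\le nd$. By Freedman's inequality [9], each exceeds its mean by $n$ with probability at most

$$\exp\Big(-\frac{n^2}{2nd+4n\sqrt d/3}\Big)\le\exp(-\sqrt n/4).\qquad\square$$

*Proof of Theorem 3.3.* Write $p=\sin^2\vartheta$ with $\vartheta\in(0,\pi/2)$. Then $\vartheta'=\sqrt J/2\ge1/(2\sqrt{v_\alpha})$, and integrating gives $\alpha\le2\sqrt{v_\alpha}$. Since $\phi_0'=\tan\vartheta$ and $\phi_1'=-\cot\vartheta$, both losses have second derivative at least $1/(2\sqrt{v_\alpha})$. The scores $g_e=-\phi_{Y_e}'(X_e^*)$ are centered, have variance one, and satisfy $g_e^2\le b_\alpha$.

Put $\Delta=\widetilde X-X^*$. By (2.1),

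$$\frac{\|\Delta_\Omega\|_F^2}{4\sqrt{v_\alpha}}\le\langle g_\Omega,\Delta\rangle+5c_1\sqrt d\big(\|X^*\|_*-\|\widetilde X\|_*\big)+\alpha n.$$

Apply both parts of Lemma 4.2 to $\Delta/(2\alpha)$ and use $\alpha\le2\sqrt{v_\alpha}$. This gives

$$\frac{\rho\|\Delta\|_F^2}{4\sqrt{v_\alpha}}\le5c_1\sqrt d\big(\|\Delta\|_*+\|X^*\|_*-\|\widetilde X\|_*\big)+C_0\sqrt{v_\alpha}\,n.$$

We have $\|\widetilde X\|_*\ge\|X^*\|_*+\|\Delta-\mathcal P\Delta\|_*-\|\mathcal P\Delta\|_*$. The term in parentheses is therefore at most $2\|\mathcal P\Delta\|_*\le2\sqrt{2r}\|\Delta\|_F$. Solving the quadratic inequality yields $\|\Delta\|_F^2\le c_2^2v_\alpha r\lambda^2$. Step 6 then ensures $\|\widehat X-X^*\|_F\le2\beta\sqrt r\lambda$. $\square$

### 4.2 The Exact Constant

We first analyze steps 2–5 for a deterministic $s$ with $s_0\le s\le\mathrm{snr}(X^*)$. By (2.2) and the definitions,

$$d\ge cs^2,\quad\Lambda\le Cs^{5/16},\quad n\rho_0\ge c\sqrt d,\quad n\epsilon\ge c\sqrt n,\quad(1-\epsilon)\rho\le\rho_1\le\rho.\tag{4.1}$$

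Take $s_0$ so large that $\epsilon\le1/2$, $n\epsilon\ge1$, $n\rho_0\ge c_0b_\alpha\log b_\alpha$ and $\ell:=8\alpha^2\rho/s^2\le\rho_0$. By Theorem 3.3, the event

$$\mathcal E_s=\big\{\|Z_1-X^*\|_F\le\beta\sqrt{\Lambda r}\,\lambda\big\}$$

has probability at least $1-C_0n^{-3}$. Write $\mathbb E_s[\,\cdot\,]=\mathbb E[\,\cdot\,\mathbb 1_{\mathcal E_s}]$.

Let $O_t=\Omega_0\cup\dots\cup\Omega_{t-1}$. Let $\mathcal F_t$ be generated by these batches and their bits. Given $\mathcal F_t$, the pairs $(\mathbb 1_{e\in\Omega_t},Y_e)$ are independent across $e$. The bits on $O_t$ are then known, and all the other variables keep their original joint law.

The known bits enter through $\zeta_t=(Y-p(X^*))_{O_t}$. Unconditionally, its entries are independent, centered, bounded by one, and nonzero with probability at most $\epsilon\rho$. Lemma 4.1 with $\epsilon$ in place of $\rho$, together with the Chernoff bound, gives

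$$\mathbb E\|\zeta_t\|_2^2\le c_1^2n\epsilon+n^2\big(C_0n^{-20}+2n\exp(-n\epsilon/3)\big)\le C\epsilon\lambda^2.\tag{4.2}$$

Since $\|\Pi M\|_F\le\sqrt{2r}\|M\|_2$ for every $M$, we also have $\mathbb E\|\Pi\zeta_t\|_F^2\le C\epsilon r\lambda^2$.

The next lemma describes the estimated tangent space. Let $E_e$ be the matrix unit at $e$ and put $\ell_e=\|\Pi E_e\|_F^2$, so that $\sum_e\ell_e\le2rn$.

**Lemma 4.3.** We have $\max_e\ell_e\le\ell$. On $\mathcal E_s$, we also have $\|\Pi^\perp X^*\|_*\le R$ and $\|\Pi-\mathcal P\|_{HS}^2\le C\epsilon rn$.

*Proof.* Rows and columns of $Z_1$ have squared norm at most $\alpha^2n$. Hence rows of $\widehat U$ and $\widehat V$ have squared norm at most $4\alpha^2n/(s\lambda)^2=\ell/2$. This proves the first claim.

Write $X^*=\sum_{k\le r}\sigma_ku_kv_k^\top$ and put $X^\sharp=\sum_{k\le r}\max\{\sigma_k,s\lambda\}u_kv_k^\top$. Because $s\le\mathrm{snr}(X^*)$,

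$$\delta:=\|Z_1-X^\sharp\|_F\le(1+\beta)\sqrt{\Lambda r}\,\lambda.$$

Every singular value discarded in step 3 satisfies $\sigma_k(Z_1)\le|\sigma_k(Z_1)-\sigma_k(X^\sharp)|$. By Mirsky's inequality, the discarded part has Frobenius norm at most $\delta$. With $Q_1=I-\widehat U\widehat U^\top$ and $Q_2=I-\widehat V\widehat V^\top$, it follows that $\|Q_1X^\sharp\|_F\le2\delta$ and $\|X^\sharp Q_2\|_F\le2\delta$.

Since $\sigma_k\le\max\{\sigma_k,s\lambda\}^2/(s\lambda)$, the Cauchy–Schwarz inequality gives

$$\|\Pi^\perp X^*\|_*\le\sum_k\sigma_k\|Q_1u_k\|_2\|Q_2v_k\|_2\le\frac{4\delta^2}{s\lambda}\le R.$$

Finally, $\widehat U$ has at most $r$ columns, so $\|\widehat U\widehat U^\top-UU^\top\|_F^2\le2\|Q_1U\|_F^2\le8\delta^2/(s\lambda)^2$. The same bound holds for $V$. As $\Pi^\perp=Q_1\otimes Q_2$, we obtain $\|\Pi-\mathcal P\|_{HS}^2\le Crn\Lambda/s^2\le C\epsilon rn$. $\square$

We also need moment bounds for linear images of the noise.

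**Lemma 4.4.** Regard $\Pi$ as fixed. Let $\xi$ have independent centered entries with $\mathbb E\xi_e^2\le1/\rho_0$ and $|\xi_e|\le1/\rho_0$. If $\mathcal A$ is a fixed operator with $\|\mathcal A\|\le1$, then $M=\mathcal A\Pi\xi$ satisfies

$$\mathbb E\|M\|_F^2\le\frac{2rn}{\rho_0},\qquad\mathbb E\|\Pi M\|_{\ell_4}^4\le\frac{8rn\ell}{\rho_0^2},\qquad\mathbb E\|M\|_{S_4}^4\le\frac{8rn^2}{\rho_0^2}.$$

*Proof.* Write $M=\sum_e\xi_eA_e$ with $A_e=\mathcal A\Pi E_e$. Then $\|A_e\|_F^2\le\ell_e$, which gives the first bound.

Next, $(\Pi M)_e=\sum_fa_{ef}\xi_f$ with $\sum_fa_{ef}^2\le\ell_e$ and $|a_{ef}|\le\ell$. Its fourth moment is at most $3\ell_e^2/\rho_0^2+\ell^2\ell_e/\rho_0^3\le4\ell\ell_e/\rho_0^2$. Summing over $e$ gives the second bound.

For the third, put $\Sigma_1=\sum_eA_eA_e^\top$ and $\Sigma_2=\sum_eA_e^\top A_e$. Both have trace at most $2rn$. For a unit vector $u$ and the standard basis $\mathbf e_j$ of $\mathbb R^n$,

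$$u^\top\Sigma_1u=\sum_j\|\Pi\mathcal A^*(u\mathbf e_j^\top)\|_F^2\le n.$$

Similarly $\|\Sigma_2\|_2\le m$. Expand $\mathbb E\operatorname{tr}(MM^\top)^2$ into its three pairings and its diagonal terms. Using $\operatorname{tr}\big((A_eA_f^\top)^2\big)\le\|A_eA_f^\top\|_F^2$ for the crossing pairing, we get

$$\mathbb E\|M\|_{S_4}^4\le\rho_0^{-2}\big(\operatorname{tr}\Sigma_1^2+2\operatorname{tr}\Sigma_2^2\big)+\rho_0^{-3}\sum_e\ell_e^2\le8rn^2/\rho_0^2.\qquad\square$$

We now show that step 4 contracts all of the error except for a tangent part that is small in $\ell_4$. The comparison with a linear recursion is in the spirit of [21].

**Lemma 4.5 (Linear convergence).** For $1\le t\le T+1$, we can write $Z_t-X^*=S_t+B_t$, where $\Pi S_t=S_t$ and

$$\mathbb E_s\|S_t\|_F^2\le C\Lambda r\lambda^2,\qquad\mathbb E_s\|S_t\|_{\ell_4}^4\le C\epsilon r\lambda^2,\qquad\mathbb E_s\|B_t\|_F^2\le C\big((1-\kappa)^{2t}\Lambda+\epsilon\big)r\lambda^2.$$

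In particular, $\mathbb E_s\|B_{T+1}\|_F^2\le C\epsilon r\lambda^2$.

*Proof.* Put

$$\bar G_t=\mathbb E[G_t\mid\mathcal F_t]=p([Z_t]_{\alpha+1})-p(X^*)-\zeta_t,\qquad\xi_t=\eta(\bar G_t-G_t),\qquad D=1-\eta p'(X^*).$$

Define $S_1=0$, $S_{t+1}=\Pi(D\circ S_t+\xi_t)$ and $B_t=Z_t-X^*-S_t$.

*The linear part.* We have $S_t=\sum_{j<t}(\Pi D)^{t-1-j}\Pi\xi_j$ and $\|D\|_\infty\le1-\kappa$. Given $\mathcal F_j$, Lemma 4.4 applies to $\xi_j/C$. Minkowski's inequality and a geometric sum give

$$\mathbb E_s\|S_t\|_F^2\le C\Lambda r\lambda^2,\qquad\mathbb E_s\|S_t\|_{\ell_4}^4\le\frac{C\Lambda^2}{s^2}r\lambda^2,\qquad\mathbb E_s\|D\circ S_t\|_{S_4}^4\le C\Lambda^2r\lambda^4.\tag{4.3}$$

By (4.1), this proves the claims about $S_t$.

*The recursion for $B_t$.* Consider the scalar maps

$$\psi_e(u)=[X_e^*+u]_{\alpha+1}-X_e^*-\eta\big(p([X_e^*+u]_{\alpha+1})-p(X_e^*)\big).$$

Each is $(1-\kappa)$-Lipschitz and satisfies $|\psi_e(u)-D_eu|\le Cu^2$ for all $u$. Therefore $\psi(S_t+B_t)=D\circ S_t+M_t$, where

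$$\|M_t\|_F\le(1-\kappa)\|B_t\|_F+C\|S_t\|_{\ell_4}^2.\tag{4.4}$$

Put $L_t=\eta(\bar G_t-\bar G_t^\flat)$ and $H_t=D\circ S_t+\eta\zeta_t+\xi_t^\flat$. The update in step 4 becomes

$$B_{t+1}=\Pi(M_t+\eta\zeta_t)+\mathcal N_R\Pi^\perp(X^*+H_t+M_t+L_t)-\Pi^\perp X^*.$$

The map $\mathcal N_R$ is nonexpansive and preserves the range of $\Pi^\perp$. Define $\Gamma_t=\mathcal N_R\Pi^\perp(X^*+H_t)-\Pi^\perp X^*$. Since the tangent and normal parts are orthogonal,

$$\|B_{t+1}\|_F\le\|M_t\|_F+\eta\|\Pi\zeta_t\|_F+\|L_t\|_F+\|\Gamma_t\|_F.\tag{4.5}$$

*The trimming error.* The entries of $\bar G_t$ are bounded by $C$. Each row or column is trimmed with probability at most $\exp(-n\rho_0/3)$. Since $mn\le d\lambda^2$, (4.1) gives $\mathbb E\|L_t\|_F^2\le C\epsilon r\lambda^2$.

Moreover, $|\rho_0\xi_{t,e}|\le C(\mathbb 1_{e\in\Omega_t}+\rho_0)$. Untrimmed rows and columns of $\rho_0\xi_t$ thus have squared norm at most $Cn\rho_0$. Apply Lemma 4.1 to $\rho_0\xi_t/C$, conditionally on $\mathcal F_t$ and at rate $\rho_0$. Using $\|\xi_t\|_F\le Cn^2$ on the exceptional event, we get $\mathbb E\|\xi_t^\flat\|_2\le C\sqrt\Lambda\,\lambda$.

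*The normal error.* On $\mathcal E_s$, the matrix $\Pi^\perp X^*$ lies in the nuclear norm ball, so $\|\Gamma_t\|_*\le2R$. Use the variational inequality for the projection, Hölder's inequality, and $\|\Gamma\|_{S_{4/3}}^2\le\|\Gamma\|_*\|\Gamma\|_F$. They give

$$\|\Gamma_t\|_F^2\le\langle H_t,\Gamma_t\rangle\le\|D\circ S_t\|_{S_4}\sqrt{2R\|\Gamma_t\|_F}+2R\|\eta\zeta_t+\xi_t^\flat\|_2.$$

Consequently,

$$\|\Gamma_t\|_F^2\le4\big(R^2\|D\circ S_t\|_{S_4}^4\big)^{1/3}+4R\|\eta\zeta_t+\xi_t^\flat\|_2.$$

By Jensen's inequality and (4.1)–(4.3),

$$\mathbb E_s\|\Gamma_t\|_F^2\le C\big(\Lambda^{4/3}s^{-2/3}+\Lambda^{3/2}s^{-1}\big)r\lambda^2\le C\epsilon r\lambda^2.$$

Substituting these bounds into (4.4) and (4.5), we find

$$\big(\mathbb E_s\|B_{t+1}\|_F^2\big)^{1/2}\le(1-\kappa)\big(\mathbb E_s\|B_t\|_F^2\big)^{1/2}+C\sqrt{\epsilon r}\,\lambda.$$

Iterate from $\|B_1\|_F\le\beta\sqrt{\Lambda r}\,\lambda$. The last claim follows from $(1-\kappa)^T\le1/s$. $\square$

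To analyze step 5, we use a perturbation bound. For $i=1,2$, let $\Pi_i$ be an orthogonal projection and let $h_i$ have entries in $[c,C]$. Then

$$(\Pi_ih_i\Pi_i)^+=(\Pi_ih_i\Pi_i+I-\Pi_i)^{-1}-(I-\Pi_i),$$

and the inverses have norm at most $C$. The resolvent identity gives, in both the operator and the Hilbert–Schmidt norm,

$$\big\|(\Pi_1h_1\Pi_1)^+-(\Pi_2h_2\Pi_2)^+\big\|\le C\|\Pi_1-\Pi_2\|+C\|(h_1-h_2)\Pi_1\|.\tag{4.6}$$

Let $\xi^*=\rho^{-1}\big((J/p')(X^*)\circ(Y-p(X^*))\big)_\Omega$ be the normalized likelihood score at the truth. Its entries are independent and centered, with variances $J(X^*_e)/\rho$. Hence

$$\mathbb E\|\mathcal K\xi^*\|_F^2=\rho^{-1}\operatorname{tr}\big(\mathcal KJ(X^*)\mathcal K\big)=\mathrm{CR}(X^*)/\rho.\tag{4.7}$$

**Lemma 4.6.** We have $\mathbb E_s\|\check X_s-X^*-\mathcal K\xi^*\|_F^2\le C\epsilon r\lambda^2$.

*Proof.* Drop the index $T+1$ from $S$, $B$, $\zeta$ and $\mathcal F$, and put $\Delta=\bar Z-X^*$. Since $|\Delta_e|\le|S_e|+\min\{2\alpha,|B_e|\}$, Lemma 4.5 gives

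$$\mathbb E_s\|\Delta\|_F^2\le C\Lambda r\lambda^2,\qquad\mathbb E_s\|\Delta\|_{\ell_4}^4\le C\epsilon r\lambda^2.\tag{4.8}$$

Because $w=1$ on $O$, Taylor's formula gives $\mathbb E[G\mid\mathcal F]=-h\circ\Delta+\zeta+Q$ with $|Q_e|\le C\Delta_e^2$. Writing $\xi=G-\mathbb E[G\mid\mathcal F]$, we obtain

$$\check X_s-X^*=(I-\widehat{\mathcal K}h)(S+B)+\widehat{\mathcal K}(\zeta+Q)+\widehat{\mathcal K}\xi.$$

The entries of $h$ lie in $[c,C]$, and $(I-\widehat{\mathcal K}h)S=0$. By Lemma 4.5, (4.2) and (4.8), the first two terms have $\mathbb E_s\|\cdot\|_F^2\le C\epsilon r\lambda^2$.

For the last term, write

$$\widehat{\mathcal K}\xi-\mathcal K\xi^*=-\mathcal K\xi^*_O+(\widehat{\mathcal K}-\mathcal K)\xi^*_{O^c}+\widehat{\mathcal K}(\xi-\xi^*_{O^c}).\tag{4.9}$$

The entries of $\xi_O^*$ are independent and centered, with variance at most $C\epsilon/\rho$. Thus $\mathbb E\|\mathcal K\xi_O^*\|_F^2\le C\epsilon r\lambda^2$.

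Off $O$, the sets $\Omega$ and $\Omega_{T+1}$ coincide. Given $\mathcal F$, each of the matrices $\xi^*_{O^c}$ and $\xi-\xi^*_{O^c}$ has independent centered entries. Their variances are at most $C/\rho$ and $C(\Delta_e^2+\epsilon^2+\mathbb 1_{e\in O})/\rho$, respectively. Also $|h_e-J(X_e^*)|\le C(|\Delta_e|+\mathbb 1_{e\in O})$. By (4.6), the last two terms of (4.9) have conditional second moment at most

$$\frac C\rho\Big(\|\Pi-\mathcal P\|_{HS}^2+\ell\|\Delta\|_F^2+\epsilon^2rn+\sum_{e\in O}\ell_e\Big).$$

The first three summands have $\mathbb E_s$ at most $C\epsilon rn$, by Lemma 4.3, (4.1) and (4.8). So does the fourth, because

$$\sum_{e\in O}\ell_e\le2\|\Pi-\mathcal P\|_{HS}^2+2\sum_{e\in O}\|\mathcal PE_e\|_F^2,$$

where $\mathcal P$ is deterministic and $\mathbb P(e\in O)\le\epsilon$. $\square$

It remains to handle the data-driven choice of $s$.

*Proof of Theorem 3.5.* Put $s^*=\mathrm{snr}(X^*)$. We always have $\|\widehat X-X^*\|_F^2\le4\alpha^2mn$. Use this bound if $N<c_0mb_\alpha\log b_\alpha$, and Theorem 3.3 otherwise. In both cases $\mathbb E\|\widehat X-X^*\|_F^2\le Cr\lambda^2$. By (3.1), this proves the theorem when $s^*<2(1+\beta)^2s_0$.

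Now assume $s^*\ge2(1+\beta)^2s_0$, and let $\mathcal E=\{\|\widetilde X-X^*\|_F\le\beta\sqrt r\lambda\}$. Consider the function

$$\Big(\sum_{k\le r}(s\lambda-\sigma_k(X))_+^2\Big)^{1/2}.$$

It is 1-Lipschitz in $X$ for the Frobenius norm, convex in $s$, and zero at $s=0$. Hence, on $\mathcal E$, the numbers $\mathrm{snr}(\widetilde X)$ and $s^*$ are within a factor $1+\beta$ of each other. Step 1 therefore selects an element of the deterministic set $\mathcal S$ of powers of two in $[s^*/(2(1+\beta)^2),\,s^*]$. This set has at most $C$ elements.

We may draw the splits for all values of $s$ in advance, so that all the $\check X_s$ live on one probability space. On $\mathcal E$, step 6 does not increase the distance to $X^*$. Therefore

$$\|\widehat X-X^*\|_F\le\|\mathcal K\xi^*\|_F+\sum_{s\in\mathcal S}\|\check X_s-X^*-\mathcal K\xi^*\|_F.$$

The event $\mathcal E\cap\bigcap_{s\in\mathcal S}\mathcal E_s$ fails with probability at most $Cn^{-3}$. Its complement contributes at most $C/n$ to the expected squared error. By (4.7), Lemma 4.6 and (2.2),

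$$\big(\mathbb E\|\widehat X-X^*\|_F^2\big)^{1/2}\le\sqrt{\mathrm{CR}(X^*)/\rho}+C(s^*)^{-1/8}\sqrt r\,\lambda.$$

Since $r\lambda^2\le C\,\mathrm{CR}(X^*)/\rho$ by (3.1), squaring and dividing by $mn$ proves the theorem. $\square$

### 4.3 The Lower Bounds

*Proof of Theorem 3.6.* We follow the van Trees method [10]. We may assume $\|X'\|_\infty\le\alpha$. Write $X^\circ=U\Sigma V^\top$ and $\mathcal K_\circ=\mathcal K_{X^\circ}$. For $\omega=(A,B)\in\mathbb R^{n\times r}\times\mathbb R^{m\times r}$, put

$$X_\omega=(U+B\Sigma^{-1})\Sigma(V+A\Sigma^{-1})^\top=X^\circ+UA^\top+BV^\top+B\Sigma^{-1}A^\top.$$

Give the coordinates of $\omega$ independent densities $u^{-1}\cos^2(\pi z/(2u))$ on $[-u,u]$. Each has Fisher information $\pi^2/u^2$. We take $u=\tau/\sqrt\rho$ and $\tau=cax/\sqrt L$, with $c$ small.

*The prior concentrates on $\mathcal U$.* Rows of $U$ and $V$ have norm at most $\alpha\sqrt\rho/x$, and $rx^2\le\alpha^2d$. Use the Cauchy–Schwarz inequality if $L=r$, and Hoeffding's inequality with a union bound otherwise. Use also the standard spectral norm bound for matrices with bounded independent centered entries [23, Theorem 4.4.5]. With probability at least $1-n^{-10}$,

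$$\|UA^\top+BV^\top\|_\infty\le\frac{C\tau\sqrt L}x,\qquad\|B\Sigma^{-1}A^\top\|_\infty\le\frac{Cu^2\sqrt{rL}}{x\lambda}\le\frac{C\tau^2\sqrt L}{x^2},$$

and $\|A\|_2+\|B\|_2\le Cu\sqrt n=C\tau\lambda$. For small $c$, these bounds imply $X_\omega\in\mathcal U$.

To define the experiment for every $\omega$, extend $p$ from $[-\alpha,\alpha]$ to a $C^1$ function with bounded derivative and values in a compact subset of $(0,1)$. Then $J$ is bounded on $\mathbb R$. Let $\dot X_\omega$ be the derivative of $X_\omega$ in $\omega$. On the whole support of the prior, $\|X_\omega\|_\infty+\|\dot X_\omega\|\le C\sqrt r$. In particular, the exceptional event contributes at most $Cn^{-7}$ to the Bayes risk $\mathbb E\|X'-X_\omega\|_F^2$.

*The information inequality.* The map $\Theta\mapsto(\Theta^\top U,(I-UU^\top)\Theta V)$ is an isometry on the tangent space, and there it is a right inverse of $\dot X_0$. Let $\mathcal M$ apply $\mathcal K_\circ$ and then this map. Then $\dot X_0\mathcal M=\mathcal K_\circ$ and $\|\mathcal M\|_{HS}^2\le C\,\mathrm{CR}(X^\circ)$.

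The difference $\dot X_\omega-\dot X_0$ sends $(A',B')$ to $B\Sigma^{-1}A'^\top+B'\Sigma^{-1}A^\top$. It has mean zero, and

$$\mathbb E\|(\dot X_\omega-\dot X_0)\mathcal M\|_{HS}^2\le\frac{nu^2}{(x\lambda)^2}\|\mathcal M\|_{HS}^2\le Ca^2\,\mathrm{CR}(X^\circ).$$

Let $\Psi$ be the gradient in $\omega$ of the log joint density of $\omega$ and the data. The prior density vanishes on the boundary of its support, so integration by parts gives

$$\mathbb E\langle X'-X_\omega,\mathcal M^*\Psi\rangle=\mathbb E\operatorname{tr}(\dot X_\omega\mathcal M)=\mathrm{CR}(X^\circ).$$

The scores of the prior and of the likelihood are uncorrelated. Also, $J(X)\le(1+Ca)J(X^\circ)$ entrywise on $\mathcal U$. Hence

$$\begin{aligned}\mathbb E\|\mathcal M^*\Psi\|_F^2&=\rho\,\mathbb E\big\|J(X_\omega)^{1/2}\dot X_\omega\mathcal M\big\|_{HS}^2+\frac{\pi^2}{u^2}\|\mathcal M\|_{HS}^2\\&\le\rho\,\mathrm{CR}(X^\circ)\big(1+Ca+C\tau^{-2}+Cn^{-9}\big).\end{aligned}$$

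The Cauchy–Schwarz inequality now gives the stated lower bound. The negative powers of $n$ are absorbed because $x^2\le\alpha^2n$.

*Stability on $\mathcal U$.* For $X\in\mathcal U$, Weyl's inequality gives $\sigma_r(X)\ge x\lambda/2$. Let $U_X$ span the column space of $X$. Then $\|(I-U_XU_X^\top)U\|_2\le\|X-X^\circ\|_2/\sigma_r(X^\circ)\le a$, and likewise for the row space. The two tangent projections therefore differ by at most $2a$ in operator norm. By (4.6), $\|\mathcal K_X-\mathcal K_\circ\|\le Ca$. This difference has rank at most $4rn$, so (3.1) gives the claim on $\mathrm{CR}(X)$. $\square$

*Proof of Corollary 3.7.* The upper bound follows from Theorem 3.5 and (3.1).

For the lower bound, fix a small $a>0$. Choose $z$ within $3a$ of a minimizer of $J$ on $[-\alpha,\alpha]$, with $a\le|z|\le\alpha-3a$. Since $N\le mn$, we eventually have $m\ge2r$.

If $r=1$, let $H=0$. Otherwise let $\Phi$ be the Hartley matrix of order $k=r-1$, with entries $\cos(2\pi ij/k)+\sin(2\pi ij/k)$. It satisfies $\Phi^\top\Phi=kI$. Let $f$ and $g$ be sign vectors with zero sum, of lengths $2\lfloor m/(2r)\rfloor$ and $2\lfloor n/(2r)\rfloor$. Let $H$ be $\Phi\otimes fg^\top$, padded with zeros. Then $H$ has zero row and column sums, and $\|H\|_\infty\le\sqrt2$. It has rank $r-1$, and its nonzero singular values are at least $\sqrt{mn/(8r)}$.

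Take $X^\circ=z\mathbf 1\mathbf 1^\top+aH$. It has rank $r$ and $\|X^\circ\|_\infty\le\alpha-a$. Moreover,

$$x^2\ge\frac{a^2N}{8rn},\qquad\mathrm{CR}(X^\circ)\ge(1-Ca)\,v_\alpha r(m+n-r).$$

Thus $x^2/L\to\infty$, and eventually $\mathrm{snr}(X)\ge x/2\ge s$ on $\mathcal U$. Apply Theorem 3.6 and then let $a\to0$. $\square$

## 5 Conclusions

We gave a polynomial time estimator for one bit matrix completion that is within a constant factor of the Cramér–Rao bound at every bounded low-rank matrix. The factor tends to one as the signal-to-noise ratio grows, for every rank and without incoherence, and a local minimax bound shows that this is optimal. When the signal-to-noise ratio stays bounded, our upper bound does not give an exact constant, so the exact minimax constant over all of $\mathcal C(\alpha,r)$ remains open. We have not optimized the exponent $1/8$.
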